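# A Classification of Tight Local Consistency Relaxations in Continuous MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local consistency relaxation of MAP inference in a continuous Markov random field (MRF) is known to be tight for convex potentials and for submodular ones. We ask which other potentials can be added to the usual Gaussian data and smoothness terms without losing tightness.

We give a complete answer, for labels in any closed convex subset of $\mathbb R^k$ and for potentials of any order, including discontinuous ones and hard constraints. A family is tight exactly when there is a pointed cone such that its members are submodular with respect to the cone and convex in the directions orthogonal to it. For every other family, approximating the MAP value is NP-hard. With scalar labels this leaves only convex and submodular families. With labels in a ball or a probability simplex of dimension at least two, it leaves only convex families. In $\mathbb R^3$ and beyond there are tight families of a new kind.

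We also prove that a pairwise model with scalar labels is convex decomposable if and only if all of its graph covers are convex. This yields a converse to the tightness theorem of Wald and Globerson.

## 1 INTRODUCTION

Local consistency relaxations (LCRs) replace the search for a MAP assignment by a search for local distributions that agree on shared variables. Wald and Globerson [17] asked when this relaxation is tight for continuous variables. They proved that it is tight on convex decomposable (CD) models, those that can be rewritten as sums of convex local terms, and they proved a converse for Gaussian models. No unrestricted converse holds, since the LCR is also tight on submodular models [12, 1]. Convexity and submodularity look unrelated, and these results do not say how many other tight classes exist.

We settle this for models built on the basic Gaussian MRF, whose terms are $|x_i-c|^2$ and $|x_i-x_j|^2$. We determine all families of potentials that can be used together with these terms while keeping the LCR tight on every graph (Thm. 4.1). Each such family is governed by a pointed cone $K\subseteq\mathbb R^k$. The cone $\{0\}$ gives convexity and the positive orthant gives submodularity. Other cones give tight models that are neither convex nor submodular in any linear coordinates. A family that fits no cone can simulate Max-Cut (Thm. 4.2), so when the LCR fails, no efficient method succeeds unless P = NP.

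We then turn from families to single models, where reparameterizations matter. We characterize convex decomposability by graph covers (Thm. 6.1), extending a result known for quadratic models [13]. It follows that CD and submodular models are the only pairwise scalar models whose tightness survives passing to covers and adding Gaussian terms (Cor. 6.2).

## 2 MODELS AND THEIR RELAXATION

Labels lie in a closed convex set $\mathcal X\subseteq\mathbb R^k$, possibly all of $\mathbb R^k$. Working in its affine hull, we assume that $\mathcal X$ has nonempty interior. The norm $|\cdot|$ is Euclidean.

A *potential* of order $r$ is a lower semicontinuous function $f:\mathcal X^r\to[0,\infty]$ that is finite somewhere. We extend it by $+\infty$ to $(\mathbb R^k)^r$. Let $\Gamma$ be any family of potentials. We assume that $\Gamma$ contains the zero potential of order one, whose extension is the indicator function of $\mathcal X$.

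**Definition 1.** *A $\Gamma$-model is a function $F$ on $\mathcal X^n$ given as a finite sum of factors of three kinds:*

- *data terms $a|x_i-c|^2$, with $a>0$ and $c\in\mathbb R^k$, at least one for each variable;*
- *smoothness terms $b|x_i-x_j|^2$, with $b>0$;*
- *terms $\omega f(x_{i_1},\dots,x_{i_r})$, with $\omega>0$, $f\in\Gamma$ and distinct indices.*

*The first two kinds are called Gaussian terms.*

Write $F(x)=\sum_\alpha f_\alpha(x_\alpha)$, with $\alpha$ running over all factors. *Pseudo-marginals* are Borel probability measures $\mu_i$ and $\mu_\alpha$ such that the $x_i$-marginal of $\mu_\alpha$ is $\mu_i$ for each variable $i$ of $\alpha$. The value of the relaxation is

$$\mathrm{LCR}(F)=\inf_\mu\sum_\alpha\int f_\alpha\,d\mu_\alpha\ \le\ \min F .$$

This is the relaxation of [17], written with measures so that hard constraints are allowed. We call $\Gamma$ *tight* if equality holds for every $\Gamma$-model.

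A *cover* of degree $N$ of a model has $N$ copies of each variable and of each factor. For each factor $\alpha$ and each of its variables $i$, the copies of $\alpha$ are attached to the copies of $i$ by a bijection. We use the following form of a standard link between covers and pseudo-marginals [16, 12]. All proofs are in the appendix.

**Lemma 2.1.** *Let $F$ be a sum of continuous real-valued factors of at most quadratic growth, with labels in a closed subset of a Euclidean space. Suppose some pseudo-marginals with finite second moments have cost less than $\gamma$. Then some cover $\tilde F$, of degree $N$, has an assignment of value less than $N\gamma$. The cover can be chosen with a group of symmetries that permutes the copies of each variable transitively.*

## 3 SUBMODULARITY WITH RESPECT TO A CONE

All cones below are closed and convex. A cone $K\subseteq\mathbb R^k$ is *pointed* if $K\cap-K=\{0\}$. Its dual is $K^*=\{q:\langle p,q\rangle\ge0\ \forall p\in K\}$. We write $W=\operatorname{span}K$ and $U=K^\perp$.

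Call $p,q\in(\mathbb R^k)^r$ *complementary* if $p_i\in K$, $q_i\in K^*$ and $\langle p_i,q_i\rangle=0$ for every $i$. By Moreau's decomposition [8], every vector of $(\mathbb R^k)^r$ equals $p-q$ for a complementary pair.

**Definition 2.** *A function $f:(\mathbb R^k)^r\to(-\infty,\infty]$ is $K$-submodular if, for all $x$ and all complementary $p,q$,*

$$f(x+p+q)+f(x)\le f(x+p)+f(x+q).\tag{1}$$

*It is $K$-admissible if it is also convex on every translate of $U^r$.*

For $K=\{0\}$, Eq. (1) always holds and admissibility is convexity. For $K=\mathbb R^k_+$, admissibility is the usual inequality $f(y\vee z)+f(y\wedge z)\le f(y)+f(z)$.

We regularize potentials by their Moreau envelopes,

$$f^\lambda(x)=\min_w\ f(w)+\lambda|w-x|^2 .$$

These are nonnegative, finite and continuous, grow at most quadratically, and increase pointwise to $f$ as $\lambda\to\infty$.

**Lemma 3.1.** *Let $K$ be a cone and $f$ a potential.*

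*(a) Gaussian terms are $K$-admissible.*

*(b) If $f$ is $K$-submodular, then so is $f^\lambda$. Moreover $f(x)=f_U(x_U)+f_W(x_W)$ for some functions $f_U,f_W$, where $x_U,x_W$ are the projections of $x$ on $U^r,W^r$.*

*(c) If $f$ is $K$-admissible, then so is $f^\lambda$.*

## 4 CLASSIFICATION OF TIGHT FAMILIES

The following two theorems are our main result.

**Theorem 4.1.** *A family $\Gamma$ is tight if and only if there is a pointed cone $K\subseteq\mathbb R^k$ such that every $f\in\Gamma$ is $K$-admissible.*

**Theorem 4.2.** *Suppose there is no such cone. For each $\eta>0$ there are a constant $\beta$ and a polynomial time construction that turns a graph $G$ with $m$ edges into a $\Gamma$-model $F_G$ with*

$$\big|\min F_G-\big(\beta m-\operatorname{maxcut}(G)\big)\big|\le\eta m,\qquad \mathrm{LCR}(F_G)\le(\beta-1+\eta)m .$$

*The model has $O(m)$ factors, taken from a fixed finite list with rational parameters. No variable belongs to two factors of the third kind.*

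There is an $\eta_0>0$ for which estimating $\operatorname{maxcut}(G)$ within $\eta_0m$ is NP-hard [7]. Thus, in the absence of a cone, it is NP-hard to estimate the MAP value within some fixed constant per factor. Taking $G$ to be a triangle and $\eta<1/6$ gives a model that is not tight. This proves one direction of Thm. 4.1 with no complexity assumption.

The proofs have four steps:

- Given a cone, Eq. (1) forces every symmetric cover to have a symmetric minimizer. Lem. 2.1 then gives tightness.
- Any failure of convexity lets us confine a variable to two labels, say $0$ and $u$.
- Other variables can be made to move when this variable switches. Their displacements generate a cone that is preserved by the linear responses of every smoothed potential.
- If two displacements form an obtuse angle, a smoothness term between them encodes a Max-Cut edge. Otherwise the cone is pointed and Eq. (1) holds for it. We then continue in its orthogonal complement.

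Tightness also has an algorithmic meaning. Suppose $\mathcal X$ is compact and the potentials are Lipschitz on it. Restricting the pseudo-marginals to a $\delta$-net changes the LCR by $O(\delta)$ times the sum of the Lipschitz constants of the factors. For fixed dimension and order, the result is a linear program of size polynomial in $1/\delta$ and the number of factors.

## 5 SPECIFIC LABEL SETS

### 5.1 INTERVALS, BOXES, BALLS AND SIMPLICES

The indicator of $\mathcal X$ must satisfy Eq. (1), so the shape of $\mathcal X$ restricts the cone.

**Corollary 5.1.**

*(a) If $k=1$, then $\Gamma$ is tight if and only if all its members are convex or all are submodular.*

*(b) If $\mathcal X$ is a compact box, then $\Gamma$ is tight if and only if, after reversing some axes, there is a set $I$ of axes with the following property. Every member of $\Gamma$ is a submodular function of the coordinates in $I$ plus a convex function of the other coordinates.*

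*(c) Let $k\ge2$. Suppose $\mathcal X$ is the probability simplex, or is compact with a unique supporting hyperplane at each boundary point. Then $\Gamma$ is tight if and only if all its members are convex.*

With scalar labels, arbitrary nonconvex data terms can be combined with convex smoothness terms and minimized exactly, as in Ishikawa's construction [9]. Part (c) shows that this has no analogue on a disk or a probability simplex. There, adding any one nonconvex potential to the Gaussian terms makes MAP NP-hard.

### 5.2 A THIRD KIND OF TIGHT FAMILY

Let $\mathcal X=\mathbb R^k$ with $k\ge3$, and let $K=\{(t,v)\in\mathbb R\times\mathbb R^{k-1}:t\ge|v|\}$. Let $\Gamma_K$ consist of the two-well potentials

$$\min\{|x-a|^2,\ |x-b|^2\},\qquad a-b\in K,$$

and the rotated smoothness terms $|x-Ty|^2$, where $T$ is orthogonal and $TK=K$.

**Claim 5.2.** *The family $\Gamma_K$ is tight. Its models are not all convex, and there is no basis of $\mathbb R^k$ in which they are all submodular.*

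## 6 A CONVERSE FOR CONVEX DECOMPOSABLE MODELS

In this section $\mathcal X\subseteq\mathbb R$ is a closed interval, possibly unbounded, and

$$F(x)=\sum_if_i(x_i)+\sum_{ij}f_{ij}(x_i,x_j)\tag{2}$$

has continuous real-valued factors on a simple graph. As in [17], $F$ is CD if it can be written in this form, on the same graph, with convex factors.

**Theorem 6.1.** *$F$ is CD if and only if every cover of $F$ is a convex function.*

The difficulty is that the dual obstruction to a convex decomposition matches only second moments across neighboring edges, whereas a cover needs matching distributions. We spread the obstruction over many scales with the measure $d\tau/|\tau|^3$. Under this measure, equal second moments give equal distributions except at the extreme scales, and those can be repaired at bounded cost.

A *Gaussian extension* of $F$ is obtained from a cover of $F$ by adding Gaussian terms, possibly involving new variables, so that every variable has a data term.

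**Corollary 6.2.** *Suppose the factors in Eq. (2) are nonnegative and grow at most quadratically. The LCR is tight on every Gaussian extension of $F$ if and only if $F$ is CD or every $f_{ij}$ is submodular. In all other cases, MAP on the Gaussian extensions of $F$ is NP-hard.*

## 7 RELATED WORK

The closest works are those of Wald and Globerson [17] and Ruozzi [12]. Ruozzi characterizes tightness of a given model through the optima of its covers, and derives the convex and submodular cases. Bach [1] treats continuous submodular minimization through measures, and Bauermeister et al. [2] give algorithms for the continuous LCR. These works do not classify the tight families. Ruozzi and Tatikonda [13] show that a quadratic model has positive definite covers exactly when it is scaled diagonally dominant. They propose convexity of all covers as the general form of that condition, and Thm. 6.1 identifies it with convex decomposability.

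For finite label sets and finite costs, Thapper and Živný [15] prove that every family is either solved by the LP relaxation or NP-hard. The criterion is the existence of a symmetric fractional polymorphism [10]. Our result assumes the Gaussian terms, but it covers unbounded continuous labels and hard constraints, and it lists the tight classes explicitly. Submodular functions are known to form a maximal tractable class on finite chains [4] and among piecewise linear homogeneous functions [3]. Proving hardness by expressing a two-label variable and a cut edge is the standard strategy in this literature.

The ingredients of Definition 2 have also appeared elsewhere. For smooth $f$, Eq. (1) says that $-\nabla^2f$ is cross-positive in the sense of Schneider and Vidyasagar [14]. Lattice-like operations defined by cones occur in Gowda, Sznajder and Tao [6], and Németh and Németh [11] study the convex sets closed under them. Using an invariant cone to single out a ground state is a Perron–Frobenius idea, as in Faris [5]. To our knowledge, these notions have not been connected to LCRs or shown to be necessary for tractability.

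## 8 DISCUSSION

In the presence of Gaussian terms, convexity and submodularity are two cases of one condition, and that condition is the exact boundary of tightness. Some assumption of this kind is needed. Without smoothness terms, the potential $(x^2-y^2)^2$ can be handled by ordering labels by absolute value, although it is neither convex nor submodular. It remains open what the classification becomes when total variation replaces the quadratic smoothness term, or when labels lie on a curved manifold.

## A Proofs

### A.1 Proof of Lem. 2.1

Push the pseudo-marginals forward by Borel maps of the label set that take finitely many values, converge pointwise to the identity, and are bounded by $|x|+\text{const}$. Consistency is preserved, and the cost converges by dominated convergence. So we may assume the label set is finite. Pseudo-marginals then form a rational polytope, so we may also assume that all probabilities are multiples of $1/m$.

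For each $i$, list labels $y_{i,1},\dots,y_{i,m}$ with empirical law $\mu_i$. By consistency, for each factor $\alpha$ there are permutations $\pi_{\alpha i}\in S_m$ such that the tuples $(y_{i,\pi_{\alpha i}(s)})_{i\in\alpha}$, $s=1,\dots,m$, have empirical law $\mu_\alpha$. On variables $x_{i,g}$, $g\in S_m$, define

$$\tilde F(x)=\sum_{g\in S_m}\sum_\alpha f_\alpha\big((x_{i,\pi_{\alpha i}g})_{i\in\alpha}\big).$$

This is a cover of degree $N=m!$, invariant under right multiplication of the index $g$. The assignment $x_{i,g}=y_{i,g(1)}$ has $N$ times the cost of $\mu$. □

### A.2 Proof of Lem. 3.1

(a) Gaussian terms are convex. The left side of Eq. (1) minus the right side is $2\langle p,q\rangle=0$ for $|x-c|^2$. For $|x_1-x_2|^2$ it is $-2\langle p_1,q_2\rangle-2\langle p_2,q_1\rangle\le0$.

(b) The function $\Phi(x,w)=f(w)+\lambda|w-x|^2$ is $K$-submodular by (a). Take minimizers defining $f^\lambda(x+p)$ and $f^\lambda(x+q)$. Decomposing their difference, write them as $w+p'$ and $w+q'$ with $p',q'$ complementary. Then

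$$f^\lambda(x+p+q)+f^\lambda(x)\le\Phi(x+p+q,\,w+p'+q')+\Phi(x,w)\le f^\lambda(x+p)+f^\lambda(x+q).$$

Let $u\in U^r$ and $p\in K^r$. Apply this inequality at $x$ with $q=u$, and at $x+u$ with $q=-u$. It follows that $f^\lambda(x+u)-f^\lambda(x)$ is unchanged when $x$ is shifted by $p$, and hence by any element of $W^r=K^r-K^r$. So for all $x,o$,

$$f^\lambda(x)+f^\lambda(o)=f^\lambda(x_U+o_W)+f^\lambda(o_U+x_W).$$

Fix $o$ with $f(o)<\infty$ and let $\lambda\to\infty$ to obtain the splitting.

(c) Admissibility makes $f_U$ convex. We have $f^\lambda=(f_U)^\lambda+(f_W)^\lambda$, and the envelope of a convex function is convex. □

### A.3 Proof of Sufficiency in Thm. 4.1

Suppose every member of $\Gamma$ is $K$-admissible, with $K$ pointed. There is a vector $e\in W$ with

$$\langle e,p\rangle>0\ \text{ for } p\in K\setminus\{0\},\qquad \langle e,q\rangle>0\ \text{ for } q\in K^*\setminus U.\tag{3}$$

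If $W=\{0\}$, take $e=0$. Otherwise $K$ and $K^*\cap W$ both have interior in $W$, and any common interior point works. If there were none, separation would give a nonzero $v\in W$ with $v\in K^*$ and $-v\in K$, which is impossible.

Let $F$ be a $\Gamma$-model. Attach the indicator of $\mathcal X$ to each variable, and replace every member of $\Gamma$ by its envelope. This gives a continuous, coercive function $F^\lambda\le F$ on $(\mathbb R^k)^n$ with admissible factors.

Let $\mathrm{LCR}(F)<\gamma<\infty$. Pseudo-marginals of finite cost have finite second moments, because of the data terms. By Lem. 2.1, some symmetric cover $\tilde F$ of $F^\lambda$ has $\min\tilde F<N\gamma$. As a sum of admissible factors, $\tilde F$ is admissible.

Among the minimizers of $\tilde F$, which form a compact set, let $A$ consist of those maximizing $\sum_v\langle e,x_v\rangle$. Take $x,y\in A$ and write $x=z+p$, $y=z+q$ with $p,q$ complementary. By Eq. (1), the point $x+q=y+p$ is also a minimizer. By Eq. (3) and maximality, $p=0$ and all entries of $q$ lie in $U$.

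Thus $A$ lies in one translate of $U^{nN}$, on which $\tilde F$ is convex. The symmetry group preserves $A$, so the average of an orbit in $A$ is a minimizer. This average gives the same label to all copies of a variable. Hence $\min F^\lambda<\gamma$.

The compact sets $\{F^\lambda\le\gamma\}$ are therefore nonempty, and they decrease with $\lambda$. A common point has $F\le\gamma$. So $\min F\le\mathrm{LCR}(F)$. □

### A.4 Proof of Thm. 4.2

Translate so that $0$ is interior to $\mathcal X$. Call a variable *free* if it occurs only in Gaussian terms. Until the last step, free variables range over all of $\mathbb R^k$.

#### A.4.1 Gadgets

A *gadget* is a function $h(x)=\min_wF(x,w)+\text{const}$, where $F$ is a $\Gamma$-model, the *terminals* $x_i$ are free, and no variable belongs to two factors of the third kind. Gadgets are finite and continuous. The *stiffness* of a gadget is the least total data weight of a terminal.

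Sums (with separate auxiliary variables), positive multiples and partial minima of gadgets are gadgets. We may also add an affine function, or a term $s|x_i|^2$ of either sign, provided all data weights stay positive.

Let $\mathcal P$ be the set of locally uniform limits of nonnegative gadgets. It is closed under nonnegative combinations and locally uniform limits. It contains $0$, $|x_i-x_j|^2$, and $x\mapsto f^\lambda(z+x)$ for each $f\in\Gamma$ and each $z$. This remains true if some arguments are frozen at $0$ or unused arguments are added. In each case, add $\varepsilon|\cdot|^2$ for every variable, including the auxiliary ones, to obtain a nonnegative gadget. Then let $\varepsilon\downarrow0$ and apply Dini's theorem.

A function is *soft* if it equals $g+\chi$, where $g\in\mathcal P$ and $\chi(x)=\sum_is_i|x_i|^2+\text{affine}$, with real $s_i$.

**Definition 3.** *A nonempty compact set $R\subseteq(\mathbb R^k)^n$ is realizable if, for all $\eta,L>0$, there is a gadget $h$ of stiffness at least $L$ such that $h\le\eta$ on $R$ and $h\ge L\operatorname{dist}(\cdot,R)^2-\eta$ everywhere.*

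For $n=0$, the one-point set is realizable. Products and coordinate projections of realizable sets are realizable, by adding and minimizing gadgets.

**Lemma A.1.** *Let $R$ be realizable and let $\psi(x,y)=g+\chi$ be soft, where $y$ is a possibly empty list of new variables whose coefficients in $\chi$ are positive. Then the set $R'$ of minimizers of $\psi$ subject to $x\in R$ is realizable.*

*Proof.* The set $R'$ is nonempty and compact. Normalize the minimum to $0$. Put $\delta=\operatorname{dist}(x,R)^2$ and $\delta'=\operatorname{dist}((x,y),R')^2$, and fix $\eta,L$.

Choose $N_0>0$ with $N_0s_i\ge L+1$ for the new variables. Then choose $N_1>0$ with $N_0s_i+N_1\ge L+1$ for the old ones. Comparing quadratic terms shows that $N_0\chi+N_1\delta\ge L\delta'$ outside some closed ball $B\supseteq R'$.

On the compact set $B\cap\{x\in R\}$, the function $\psi$ is nonnegative and vanishes only on $R'$. So $N\psi>L\delta'-\eta$ there, for some $N\ge N_0$. This strict inequality persists in a neighborhood. Hence, for all large $N'$,

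$$N\psi+N'\delta\ge L\delta'-\eta\ \text{ on }B,\qquad N\chi+N'\delta\ge L\delta'\ \text{ off }B.$$

Take also $N'\ge L+N\max_i|s_i|$. Let $h$ realize $R$ with parameters $\eta,N'$. Let $\hat g$ be a nonnegative gadget with $N|\hat g-g|\le\eta$ on $B$. Then $N(\hat g+\chi)+h$ is a gadget of stiffness at least $L$. It is at most $2\eta$ on $R'$ and at least $L\delta'-3\eta$ everywhere. □

Two special cases will be used repeatedly.

*Copying.* For $0\le\theta<1$ and $c\in\mathbb R^k$, we may append a coordinate $y=\theta x_i+c$, because

$$|y-\theta x_i-c|^2=\theta|y-x_i|^2+(1-\theta)|y|^2+(\theta^2-\theta)|x_i|^2+\text{affine}.$$

*Gluing.* We may restrict a realizable set to its tuples with $x_i=x_j$, if there are any, by minimizing $|x_i-x_j|^2$. In particular, nonempty intersections of realizable sets are realizable.

#### A.4.2 A Variable with Two Labels

**Lemma A.2.** *Let $V\subseteq\mathbb R^k$ be a subspace. If some translate of $V$ contains a realizable set with at least two points, then $\{0,u\}$ is realizable for some nonzero $u\in V$.*

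*Proof.* Choose such a set $A$ of least affine dimension $j\ge1$. Let $z$ be the center of the smallest ball containing $A$. At least two points of $A$ lie on its boundary. They are the minimizers of the soft function $-|x-z|^2$, so we may replace $A$ by this subset. Its dimension is still $j$, and it lies on a sphere $\Sigma$ in its affine hull. We work within this hull.

A supporting hyperplane of $\operatorname{conv}A$ meets $A$ in a realizable set of smaller dimension, hence in one point. So every boundary point of $\operatorname{conv}A$ belongs to $A$. Given $\sigma\in\Sigma$, the segment from an interior point of $\operatorname{conv}A$ to $\sigma$ meets this boundary, and it meets $\Sigma$ only at $\sigma$. Therefore $A=\Sigma$.

If $j\ge2$, take two nearby translates of $\frac12A$ with the same affine hull. They intersect in a sphere of affine dimension $j-1\ge1$, which is realizable by copying and gluing. This contradicts the choice of $j$. Hence $A$ has two points, and copying moves one of them to $0$. □

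#### A.4.3 The Cone of Displacements

Let $\mathcal S$ be the set of convolutions $g=f^\lambda*\rho$, where $f\in\Gamma$ and $\rho$ is a smooth probability density of compact support. These functions are smooth and nonnegative. Their translates belong to $\mathcal P$, also with frozen arguments, as limits of Riemann sums.

Write $H_{ij}$ for the $k\times k$ blocks of a Hessian $H=\nabla^2g(z)$. Call a cone $C$ *stable* if, for every $g\in\mathcal S$ and every $z$,

$$-H_{ij}C\subseteq C\quad(i\ne j),\qquad (MI+H_{ii})^{-1}C\subseteq C\quad\text{for all large }M.\tag{4}$$

**Lemma A.3.** *If $K$ is stable, then every $f\in\Gamma$ is $K$-submodular, and $K^\perp$ is stable.*

*Proof.* Let $p,q$ be complementary. For $i\ne j$, Eq. (4) gives $\langle q_i,H_{ij}p_j\rangle\le0$. Since $\langle q_i,p_i\rangle=0$, it also gives

$$0\le M^2\langle q_i,(MI+H_{ii})^{-1}p_i\rangle\ \longrightarrow\ -\langle q_i,H_{ii}p_i\rangle\quad\text{as }M\to\infty.$$

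So $q^\top\nabla^2g\,p\le0$ everywhere. Integrating over the points $x+sp+tq$, $s,t\in[0,1]$, proves Eq. (1) for $g$. Let $\rho$ shrink to a point, and then let $\lambda\to\infty$, to obtain it for $f$.

The span of $K$ is invariant under every block $H_{ij}$, including the diagonal ones. Since $H_{ij}^\top=H_{ji}$, so is $K^\perp$, which is therefore stable. □

Suppose $\{0,u\}$ is realizable, with $u\neq0$. Say that $d\in\mathbb R^k$ *follows* $u$ if $\{(0,0),(u,d)\}$ is realizable. By copying, $u/2$ follows $u$, and if $d$ follows $u$ then so does $td$ for $0\le t\le1$. Let $K_u$ be the closed convex cone generated by the followers of $u$.

**Lemma A.4.** *$K_u$ is stable.*

*Proof.* Fix $g\in\mathcal S$, a point $z$ and indices $i\ne j$. Let $[y]_i$ be the tuple with $y$ in position $i$ and zeros elsewhere. Consider the soft function

$$\psi(x,y)=g(z+[y]_i+[x]_j)-\langle\nabla_ig(z),y\rangle+\tfrac M2|y|^2 .$$

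For all large $M$, the function $\psi(0,\cdot)$ has the unique minimizer $0$, with positive definite Hessian there. This follows from Taylor's theorem for $|y|\le1$, and from $g\ge0$ for $|y|\ge1$.

Let $d$ follow $u$. By uniform coercivity, all minimizers of $\psi(td,\cdot)$ tend to $0$ as $t\downarrow0$. By the implicit function theorem, the minimizer is unique for small $t$ and equals

$$y_t=-t(MI+H_{ii})^{-1}H_{ij}d+o(t).$$

Take $R=\{(0,0),(u,td)\}$, with $x$ as its second coordinate. Add to $\psi$ a linear function of the first coordinate so that the two minimum values agree. By Lem. A.1, $\{(0,0,0),(u,td,y_t)\}$ is realizable, so $y_t$ follows $u$. Divide by $t$ and let $t\to0$. Then multiply by $M$ and let $M\to\infty$. This gives $-H_{ij}d\in K_u$.

For the diagonal block, use instead

$$\psi(x,y)=g(z+[y]_i)-\langle\nabla_ig(z),y\rangle+\tfrac{M-1}2|y|^2+\tfrac12|x-y|^2 .$$

The same argument gives $y_t=t(MI+H_{ii})^{-1}d+o(t)$, and hence $(MI+H_{ii})^{-1}d\in K_u$. The threshold on $M$ does not depend on $d$. Both inclusions extend from followers to $K_u$ by linearity and continuity. □

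**Lemma A.5.** *Under the hypothesis of Thm. 4.2, there are $d,d'\in\mathcal X$ with $\langle d,d'\rangle<0$ such that $\{(0,0),(d,d')\}$ is realizable.*

*Proof.* The cone $\{0\}$ is stable. Choose a pointed stable cone $K$ of largest dimension. By Lems. A.3 and 3.1, each $f\in\Gamma$ is $K$-submodular and splits as $f_U+f_W$. By hypothesis, some $f_U$ is not convex. Since pointwise limits preserve convexity, $\varphi=(f_U)^\lambda+\varepsilon|\cdot|^2$ is not convex for some $\lambda,\varepsilon>0$.

Take a point at which the convex envelope of $\varphi$ lies strictly below $\varphi$, and let $\zeta\in U^r$ be a subgradient of the envelope there. As $\varphi$ is continuous and grows superlinearly, the convex hull of its epigraph is closed [8]. The corresponding point on the graph of the envelope is thus a convex combination of at least two points on the graph of $\varphi$. All of these minimize $\varphi-\langle\zeta,\cdot\rangle$.

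Consequently, the minimizers of the soft function $f^\lambda+\varepsilon|\cdot|^2-\langle\zeta,\cdot\rangle$ form a product $A_U\times A_W$, where $A_U$ has at least two points. This set is realizable by Lem. A.1. Minimize the linear coordinates of $W^r$ one after another, reducing $A_W$ to a point. Then project onto a variable that is not constant on the resulting set. By Lem. A.2, $\{0,u\}$ is realizable for some nonzero $u\in U$.

Suppose all pairs of followers of $u$ have nonnegative inner product. Then so do all pairs in $K_u$, and $K_u$ is pointed. By Lems. A.3 and A.4, the orthogonal sum $K+(K_u\cap U)$ is a pointed stable cone. It contains $u$, so its dimension exceeds that of $K$, a contradiction.

Hence two followers $d,d'$ have $\langle d,d'\rangle<0$. Scale them down until they lie in $\mathcal X$. Glue their defining sets along the first coordinate, and project that coordinate away. □

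#### A.4.4 The Reduction

Let $R=\{(0,0),(d,d')\}$ and $\kappa=-\langle d,d'\rangle>0$. For $\xi=(y,y')$, put $\sigma(\xi)=\langle y,d\rangle/|d|^2$. This takes the values $0$ and $1$ on $R$. For two pairs $\xi_1,\xi_2$, define

$$\psi(\xi_1,\xi_2)=\frac{|y_1-y_2'|^2-|y_1|^2-|y_2'|^2}{\kappa}-\sigma(\xi_1)-\sigma(\xi_2).$$

On $R^2$ this equals $2\sigma(\xi_1)\sigma(\xi_2)-\sigma(\xi_1)-\sigma(\xi_2)=-\mathbf 1[\xi_1\ne\xi_2]$.

Let $\bar\xi$ be a nearest point of $R$ to $\xi$, with a fixed rule for ties. Since $\psi$ is a quadratic polynomial, there is an $L>1/\kappa$ with

$$\psi(\xi_1,\xi_2)\ge\psi(\bar\xi_1,\bar\xi_2)-\eta/4-L|\xi_1-\bar\xi_1|^2-L|\xi_2-\bar\xi_2|^2 .$$

Let $h$ realize $R$ with parameters $\eta/4$ and $L$. Then $\psi+h(\xi_1)+h(\xi_2)$ is a gadget. Write it as $\min_wP(\xi_1,\xi_2,w)-\beta$ for a $\Gamma$-model $P$. We obtain

$$\min_wP\ge\beta-\mathbf 1[\bar\xi_1\ne\bar\xi_2]-\tfrac34\eta\ \text{ everywhere},\qquad \min_wP\le\beta-\mathbf 1[\xi_1\ne\xi_2]+\tfrac12\eta\ \text{ on }R^2.\tag{5}$$

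*Restoring the label set.* Fix an optimal $w$ for each of the four points of $R^2$. In these four assignments, the terminals and the variables that are not free lie in $\mathcal X$. Each free auxiliary variable satisfies

$$\Big(a_i+\sum_jb_{ij}\Big)x_i=a_ic_i+\sum_jb_{ij}x_j,$$

where $a_i>0$ and $c_i$ describe its combined data term. Solving this strictly diagonally dominant system gives $x_i=t_i+\sum_j\theta_{ij}x_j$, where $j$ runs over the terminals and the variables that are not free. Here $\theta_{ij}\ge0$ and $\sum_j\theta_{ij}\le1$, and neither $t_i$ nor $\theta_{ij}$ depends on the assignment.

Since $\mathcal X$ is convex and contains $0$, we have $x_i-t_i\in\mathcal X$. Use $x_i-t_i$ as the new variable. This changes the Gaussian terms only by affine functions, which the data terms and $\beta$ absorb. Now restrict every variable to $\mathcal X$. The four assignments remain feasible and minima can only increase, so Eq. (5) still holds.

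*Rational parameters.* All factors of $P$ are nonnegative. For any $\delta>0$, close enough rational approximations of the weights and centers therefore give a model between $(1-\delta)P-\delta$ and $(1+\delta)P+\delta$. For small $\delta$, Eq. (5) holds for this model with both errors replaced by $\eta$.

*The model $F_G$.* Give each non-isolated vertex $v$ of $G$ a pair $\xi_v$. For each edge $vv'$, add a copy of $P(\xi_v,\xi_{v'},w_{vv'})$ with its own auxiliary variables. Rounding each $\xi_v$ to $\bar\xi_v$ defines a cut, and every cut arises from points of $R$. Summing Eq. (5) over the edges gives the estimate for $\min F_G$.

On each copy of $P$, take the uniform distribution on the two chosen assignments with $\xi_1\ne\xi_2$. Every $\xi_v$ is then uniform on $R$ in every copy containing it. These distributions therefore induce pseudo-marginals, and their cost is at most $(\beta-1+\eta)m$. This proves Thm. 4.2 and completes the proof of Thm. 4.1. □

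### A.5 Proofs of Cor. 5.1 and Claim 5.2

Part (a) holds because the pointed cones in $\mathbb R$ are $\{0\}$ and the two half-lines. In (b) and (c), sufficiency is immediate from Thm. 4.1. For necessity, let the indicator of $\mathcal X$ be $K$-submodular, with $K$ pointed.

Let $\nu$ be the outer normal at a boundary point $x_0$ that has a unique supporting hyperplane. We claim that every complementary pair in $\mathbb R^k$ satisfies

$$\langle\nu,p\rangle\langle\nu,q\rangle\le0.\tag{6}$$

Otherwise we may assume both factors are positive, since Eq. (1) also holds for $(-p,-q)$. Choose $v$ with $0<\langle\nu,v\rangle<\min\{\langle\nu,p\rangle,\langle\nu,q\rangle\}$. For small $t>0$, the points $x_0+t(v-p)$ and $x_0+t(v-q)$ lie in $\mathcal X$, while $x_0+tv$ does not. This contradicts Eq. (1).

*Smooth bodies.* If $K\ne\{0\}$ and $k\ge2$, then $K$ has a nonzero boundary point $p$. A supporting hyperplane at $p$ gives a nonzero complementary $q$. Every direction is an outer normal of $\mathcal X$, and $\nu=p+q$ violates Eq. (6). So $K=\{0\}$.

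*Boxes.* By Eq. (6), each coordinate of $p$ times the same coordinate of $q$ is nonpositive. These products sum to zero, so $p$ and $q$ have disjoint supports. Decomposing the coordinate vectors $\pm e_l$ shows that each lies in $K\cup-K^*$. As $K$ is pointed, either one of $\pm e_l$ lies in $K\cap K^*$, or $e_l\in K^\perp$. So $K$ is an orthant of a coordinate subspace, and Lem. 3.1(b) gives the claim.

*The simplex.* View directions as vectors in $\mathbb R^{k+1}$ with zero sum. As for boxes, complementary vectors have disjoint supports. Let $C_l$ be the convex set of directions whose only positive entry is entry $l$, and put $C=\bigcup_l(C_l\cup-C_l)$. If $p-q\in C$, then one of $p,q$ has entries of one sign and so vanishes. Thus $C\subseteq K\cup-K^*$.

For $k\ge2$ the set $C$ is connected, because $C_l$ meets $-C_{l'}$ whenever $l\ne l'$. The closed cones $K$ and $-K^*$ meet only at $0$, so $C$ lies in one of them. Since $C=-C$ and $K$ is pointed, $C\subseteq-K^*$. As $C$ spans the space, $K=\{0\}$. □

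For Claim 5.2, note that $K=K^*$. A two-well potential is $|x-b|^2$ plus a concave function of $\langle a-b,x\rangle$. It satisfies Eq. (1) because $\langle a-b,p\rangle$ and $\langle a-b,q\rangle$ are nonnegative. For $|x-Ty|^2$, the difference of the two sides of Eq. (1) is $-2\langle p_1,Tq_2\rangle-2\langle q_1,Tp_2\rangle\le0$. So $\Gamma_K$ is tight.

The two-well potentials with $a\ne b$ are not convex, even after a small data term is added. Suppose all models were submodular in some basis. Letting data weights tend to zero, each factor would be submodular. Submodularity of $|x|^2$ and $|x-y|^2$ forces the basis to be orthogonal. Let $O$ be its positive orthant. The minimizers $\{a,b\}$ of a two-well potential must form a sublattice, so $K\subseteq O\cup-O$. By connectedness we may assume $K\subseteq O$. Taking duals gives $K=O$, which is impossible for $k\ge3$. □

### A.6 Proof of Thm. 6.1

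In two representations of $F$ of the form (2), corresponding edge factors have the same mixed differences. They therefore differ by functions $\lambda_{ij}(x_i)+\lambda_{ji}(x_j)$, which the node factors compensate up to constants. Such a change lifts to every cover. Hence the covers of a CD model are convex.

Conversely, suppose all covers are convex. Isolated nodes have convex factors and can be ignored. Absorb every other $f_i$ into one incident edge, which changes no cover. We seek functions $\lambda_{ij}$ with $\sum_j\lambda_{ij}=0$ such that each $f_{ij}(x,y)+\lambda_{ij}(x)+\lambda_{ji}(y)$ is convex.

**Step 1: smooth factors on a grid.** Assume the factors are smooth. Let $S$ be a finite set of labels and let $\varepsilon>0$. We claim there are numbers $a_{ij}(s)$ with $\sum_ja_{ij}(s)=0$ and

$$\nabla^2f_{ij}(s,s')+\operatorname{diag}\big(a_{ij}(s),a_{ji}(s')\big)\succ-\varepsilon I\qquad\text{for all edges } ij\text{ and all }s,s'\in S.\tag{7}$$

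If not, separation gives positive semidefinite $2\times2$ matrices $M_{ij}(s,s')$ with two properties. First,

$$\Delta=\sum_{ij,s,s'}\langle M_{ij}(s,s'),\nabla^2f_{ij}(s,s')\rangle<0.$$

Second, the diagonal entries belonging to node $i$ at label $s$, summed over the label of the other endpoint, have the same total $m_i(s)$ on every edge at $i$.

Write each matrix as a sum of terms $vv^\top$. Let $c$ and $C$ be the least and greatest absolute values of the nonzero entries of these vectors, and let $T>C/c$. Consider a new model with labels $(s,t)\in S\times\mathbb R$ and edge factors

$$Q_{ij}\big((s,t),(s',t')\big)=(t,t')\,\nabla^2f_{ij}(s,s')\,(t,t')^\top .$$

For each term $vv^\top$ of $M_{ij}(s,s')$, place on edge $ij$ the image of the measure $d\tau/|\tau|^3$ on $1\le|\tau|\le T$ under the map $\tau\mapsto((s,\tau v_1),(s',\tau v_2))$. The total cost of these measures is $2\Delta\log T$.

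On $\{s\}\times(\mathbb R\setminus\{0\})$, the marginal at node $i$ of the measure on edge $ij$ has density

$$|t|^{-3}\sum_vv_1^2\,\mathbf 1\big[\,|v_1|\le|t|\le T|v_1|\,\big],$$

where the sum runs over the terms on that edge with first label $s$. This density is at most $m_i(s)|t|^{-3}\mathbf 1[c\le|t|\le CT]$, with equality for $C\le|t|\le cT$.

Add the missing mass to the edge measure, paired with a label $(s_0,0)$ at the other endpoint. Do this at both ends of every edge. If $\Lambda$ bounds the Hessian entries on $S^2$, each addition costs at most $4\Lambda m_i(s)\log(C/c)$, whatever the value of $T$.

The marginals at each node now agree on $\{t\ne0\}$. Let $\zeta_{ij}$ be the part on $\{t=0\}$ of the marginal at $i$ from edge $ij$. Choose measures $\zeta_i$ on $S\times\{0\}$ that dominate all $\zeta_{ij}$ and that, together with the common parts on $\{t\neq0\}$, give every node the same total mass. Then $\zeta_i-\zeta_{ij}$ and $\zeta_j-\zeta_{ji}$ have equal mass. Add any coupling of them to edge $ij$, at zero cost.

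After normalization we have compactly supported pseudo-marginals, and their cost is negative for large $T$. Lem. 2.1 gives a cover and labels $(s_v,t_v)$ of negative total cost. This cost equals $t^\top\nabla^2\tilde F(s)\,t$ for the corresponding cover $\tilde F$ of $F$. That contradicts convexity and proves Eq. (7).

**Step 2: passing to the limit.** Let $J_n$ be compact intervals increasing to the interior of $\mathcal X$, with a common interior point $o$. Smooth every variable with the same narrow kernel, obtaining factors within $1/n$ of $f_{ij}$ on $J_n^2$. Smoothing commutes with taking covers, so all covers remain convex on $J_n$.

Choose a grid $S\subseteq J_n$ such that rounding to $S$ changes the smoothed Hessians by at most $1/n$ in operator norm. Apply Step 1 with $\varepsilon=1/n$. Extend $a_{ij}$ to $J_n$ by rounding, and integrate twice from $o$ to get $\lambda^n_{ij}$. Then $\sum_j\lambda_{ij}^n=0$. Let $f^n_{ij}$ be the smoothed factor plus $(x^2+y^2)/n$. The function $f^n_{ij}+\lambda^n_{ij}+\lambda^n_{ji}$ has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian, so it is convex on $J_n^2$.

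Fix $i$. The functions $c^n_{ij}=f^n_{ij}(\cdot,o)+\lambda^n_{ij}$ are convex, and their sum over $j$ converges locally uniformly. Add affine functions with zero sum to the $\lambda^n_{ij}$, so that all but one of the $c^n_{ij}$ are nonnegative and vanish at $o$. The remaining one is at most the sum and equals it at $o$. By convexity it is locally bounded, uniformly in $n$. Hence so are the others.

Along a subsequence, all the $c^n_{ij}$ converge locally uniformly to convex functions on the interior of $\mathcal X$. Near a finite endpoint, each limit is bounded below and their sum is bounded. So each limit extends continuously to that endpoint. The corresponding limits $\lambda_{ij}$ give the required decomposition. □

### A.7 Proof of Cor. 6.2

If every $f_{ij}$ is submodular, apply Cor. 5.1(a).

Suppose $F$ is CD, and fix all variables but one. The convex factors involving that variable sum to a function of at most quadratic growth, and each has an affine lower bound. So each grows at most quadratically in that variable, and so do the functions $\lambda_{ij}$ of the reparameterization. They are therefore integrable under any pseudo-marginals of finite cost for a Gaussian extension. The cost can thus be computed with the convex factors, and Jensen's inequality gives tightness.

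In the remaining case, Thm. 6.1 gives a cover $\tilde F$ that is not convex. It is not submodular either, since it contains a copy of every edge factor. Regard $\tilde F$ as a single potential and apply Thm. 4.2. In $F_G$, the copies of $\tilde F$ have disjoint sets of variables, so $F_G$ is a Gaussian extension of $F$. This gives NP-hardness. Splitting each copy of $\tilde F$ into its own factors cannot increase the LCR, so the gap remains. □
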